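# Natural Gradient with Invariance of Any Order at Optimal Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

The Riemannian Euler method is a version of natural gradient that is exactly invariant to reparameterization, but it requires the exponential map. Song, Song and Ermon (2018) proved that it can be tracked to second order with one Fisher linear solve per step. The higher-order corrections developed since then pay one more solve for each additional order. We show that for smooth problems every order is attainable with at most one solve per step, after a start-up of bounded length. These solves can be confined to an arbitrarily small fraction of the steps, and a fixed relative accuracy suffices for them. More generally, we determine the trade-off between order, smoothness and cost. If the gradient field has $r$ derivatives, the infimum of the average number of solves per step that gives order $p$ is exactly $\max\{p-r-1,0\}$. The case $r=0$ covers arbitrary minibatch sequences. The error bounds are independent of the dimension, and they are uniform in time for geodesically strongly convex losses. The lower bound holds for all randomized online methods.

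## 1 Introduction

Natural gradient (Amari, 1998) aims to make learning independent of how a model is parameterized. Its continuous-time flow has this property, but the usual update moves along a straight line in parameter space and loses it. Moving along geodesics restores it. The resulting Riemannian Euler method (Bielecki, 2002) can rarely be implemented, because geodesics are rarely known in closed form.

Song, Song and Ermon (2018) proposed to grade a practical update by the order at which it approaches such an invariant trajectory as the step size $h$ tends to zero. Their main theorem concerns two geodesic corrections, which use two and one Fisher linear solves per step respectively. It states that both stay within $O(h^2)$ of the Riemannian Euler iterates on a bounded time interval. Liu and Zhang (2026) recently developed corrections of any order $p$ for least squares, with $p$ solves per step. When the Fisher matrix is too large to factorize, solves dominate the running time, so it matters how many are really needed.

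In this paper we answer that question. Our method, *deferred geodesic correction*, solves for some Taylor coefficients of the geodesic and extrapolates the others. It records what it missed in a covector that can be updated without any solve, and corrects for it later. We also prove that no online method does better. In the table below, order refers to the global distance from the Riemannian Euler iterates, and $\varepsilon>0$ is arbitrary.

| Method | Gradient field | Order | Average solves per step |
|---|---|---|---|
| Faster geodesic correction (Song et al.) | Lipschitz in $x$ | $2$ | $1$ |
| Taylor recursion (as in Liu and Zhang) | Lipschitz in $x$ | $p$ | $p$ |
| Theorem 1 | Lipschitz in $x$ | $p\ge2$ | $p-1$ |
| Theorem 1 | $r$ derivatives | $p$ | $\max\{p-r-1,0\}+\varepsilon$ |
| Theorem 1 | smooth | any $p$ | $\varepsilon$ |
| Any online method (Theorem 2) | $r$ derivatives | $p$ | at least $p-r-1$ |

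## 2 Preliminaries

### 2.1 Riemannian Euler Method and Invariance

We work in a chart of $\mathbb R^d$ with a smooth Riemannian metric $g$, such as the Fisher metric. We regard $g(x)$ both as a bilinear form and as a map from vectors to covectors. Let $b(t,x)$ be a covector field and put $f=g^{-1}b$. For natural gradient, $b(t,\cdot)=-\mathrm dL_t$, where $L_t$ is the loss used at time $t$.

A curve $q(\tau)$ is a geodesic exactly when the covector

$$
\mathcal E(q):=g(q)\ddot q+Dg(q)[\dot q]\,\dot q-\tfrac12 Dg(q)[\,\cdot\,](\dot q,\dot q)\tag{1}
$$

vanishes. This form of the geodesic equation contains no inverse of $g$. With $h=T/n$ and $t_k=kh$, the Riemannian Euler iterates are

$$
X_0=a,\qquad X_{k+1}=\operatorname{Exp}\big(X_k,\,hf(t_k,X_k)\big).
$$

They do not depend on the chart. A method that stays within $O(h^p)$ of them in each of two charts therefore produces two trajectories that agree up to $O(h^p)$.

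### 2.2 Regularity

Fix a norm on vectors, and use the induced norms on covectors and multilinear maps. Let $p\ge1$ and $r\ge0$ be integers, and let $M\ge1$. A problem is **$(p,r,M)$-regular** if the following hold on an open set $\Omega$ that contains the open balls of radius $1/M$ around $X_0,\dots,X_n$.

* **(A1)** $g(x)(v,v)\ge\|v\|^2/M$, and $\|D^ig(x)\|\le M$ for $0\le i\le p+r+1$.
* **(A2)** $b$ is bounded by $M$ and $M$-Lipschitz in $x$. If $r\ge1$, then in addition its derivatives in $(t,x)$ of orders $0,\dots,r-1$ are bounded by $M$ and $M$-Lipschitz on $[0,T]\times\Omega$.

We abbreviate (A2) by saying that $b$ has $r$ derivatives. For $r=0$ nothing is assumed about the dependence on $t$, so every step may use a different minibatch loss. The hypotheses of Song et al. give regularity with $r=0$ when the $X_k$ stay away from the boundary of their region, and with $r=1$ if the field is also autonomous.

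The norm may be the one defined by $g(a)$. With this choice $M$ is unchanged by linear reparameterizations, so it does not depend on the condition number of $g(a)$.

### 2.3 Solves and Products

A **solve** returns $g(x)^{-1}w$ for given $x$ and $w$. A **product** returns the covector obtained from $D^ig(x)$, for some $i\ge0$, by inserting given vectors in all slots but one. Fisher-vector products are the case $i=0$.

An **$\eta$-solve** of $Gu=w$ from a guess $\hat u$ returns any $u$ with

$$
\|u-G^{-1}w\|\le\eta\,\|\hat u-G^{-1}w\|.
$$

For fixed $\eta>0$, a linearly convergent solver does this in a number of iterations independent of $h$.

An **online method** works in steps $k=0,\dots,n-1$. In step $k$ it may evaluate $b(t,\cdot)$ for $t\le t_k$ and request products and solves at any points. It must then output $x_{k+1}$. It may use randomness and unlimited computation. Its total number of products and solves is at most $Q(n)$, where $Q$ is an arbitrary function that does not depend on the dimension. Some such restriction is necessary, since $d$ products reveal $g(x)$.

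## 3 Deferred Geodesic Correction

### 3.1 Geodesic Corrections of Any Order

For $j\ge2$ define

$$
R_j(x;u_1,\dots,u_{j-1})=-\frac1{j(j-1)}\,[\tau^{j-2}]\;\mathcal E\Big(x+\sum_{i=1}^{j-1}\tau^iu_i\Big),\tag{2}
$$

where $[\tau^i]$ extracts a Taylor coefficient at $\tau=0$. This is a linear combination of products, whose number depends only on $j$. The geodesic starting at $x$ with velocity $f(t,x)$ has Taylor coefficients

$$
c_1(t,x)=g(x)^{-1}b(t,x),\qquad c_j(t,x)=g(x)^{-1}R_j(x;c_1,\dots,c_{j-1}).\tag{3}
$$

The update $x\mapsto x+\sum_{j=1}^ph^jc_j$ costs $p$ solves. For $p=2$ it is the geodesic correction of Song et al., and for undamped least squares it is the update of Liu and Zhang.

### 3.2 Deferring the Correction

Global order $p$ normally requires each increment to be accurate to $O(h^{p+1})$. Suppose we only have approximations $u_j=c_j+O(h^{p-j})$, which make the increment accurate to $O(h^p)$. Because $R_j$ involves only earlier coefficients, the covector $hb+\sum_{j=2}^ph^jR_j(x;u_1,\dots,u_{j-1})$ is still accurate to $O(h^{p+1})$. So without any further solve we know $g$ times the desired increment to full accuracy. We accumulate its difference from $g$ times the step actually taken in a residual $\rho$.

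**Algorithm 1.** The parameters are integers $r,s\ge0$, a period $N\ge r+1$ and a tolerance $\eta\ge0$. Put $p=r+s+1$, $x_0=a$ and $\rho_0=0$. For $s<j<p$, call step $k$ a *node of level $j$* if $k\equiv j-s\pmod N$. In step $k$, write $G=g(x_k)$ and do the following.

1. Set $w_1=b(t_k,x_k)$. For $j=1,\dots,p-1$, choose $u_j$ as below, and then set $w_{j+1}=R_{j+1}(x_k;u_1,\dots,u_j)$.
   * If $j<s$, set $u_j=G^{-1}w_j$.
   * If $j=s$, set $u_s=G^{-1}(w_s+h^{-s}\rho_k)$.
   * If $j>s$ and $k<rN$ (start-up), set $u_j=G^{-1}w_j$.
   * If $j>s$ and $k\ge rN$, interpolate the values of $u_j$ at the last $r$ nodes of level $j$ before $k$ by a polynomial of degree at most $r-1$ in the step index. Let $\hat u_j$ be its value at $k$. If $k$ is a node of level $j$, obtain $u_j$ by an $\eta$-solve of $Gu=w_j$ from $\hat u_j$. Otherwise set $u_j=\hat u_j$.
2. If $s=0$ and $N$ divides $k$, obtain $u_0$ by an $\eta$-solve of $Gu=\rho_k$ from the guess $0$. Otherwise set $u_0=0$.
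3. Update

$$
x_{k+1}=x_k+\sum_{j=0}^{p-1}h^ju_j,\qquad
\rho_{k+1}=\rho_k+\sum_{j=1}^{p}h^jw_j-G(x_{k+1}-x_k).\tag{4}
$$

Each step uses one gradient and a number of products that depends only on $p$. The residues $0,1,\dots,r$ are distinct modulo $N$, so after start-up each step makes $s$ solves and at most one $\eta$-solve. Counting both kinds and including start-up, the total is at most

$$
sn+(r+1)\lceil n/N\rceil+r^2N.\tag{5}
$$

If $r=0$ and $s\ge1$, every step makes exactly $s$ solves.

### 3.3 Convergence Theorem

**Theorem 1 (Informal).** *If $b$ has $r$ derivatives and $\eta$ is a small enough constant, then Algorithm 1 satisfies*

$$
\max_{0\le k\le n}\|x_k-X_k\|=O(h^{r+s+1}).
$$

*The constant is independent of the dimension. For geodesically strongly convex losses it is also independent of $T$.*

*Proof.* Appendix A.1 gives the precise statement and its proof. ∎

The case $r=0$, $s=1$ recovers second order with one solve, as in the theorem of Song et al. Under the same hypothesis, two solves now give third order. For smooth $b$, taking $s=0$ and $r=p-1$ gives any order $p$, with no exact solve at all after start-up.

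### 3.4 Optimality

**Theorem 2 (Informal).** *Let $s\ge1$. For every online method and every large $n$, there is a problem with $r$ derivatives on which, with high probability, each step that makes fewer than $s$ solves ends with an error of at least a constant times $h^{r+s}$.*

*Proof.* See Appendix A.2. ∎

Say that an online method has *order $p$ at smoothness $r$* if for every $M$ there are $C$ and $h_0$ with the following property. On each $(p,r,M)$-regular problem with $T=1$ and $h\le h_0$, we have $\max_k\|x_k-X_k\|\le Ch^p$ with probability at least $1/2$. The *cost* of a method is the limit superior, as $n\to\infty$, of its worst-case number of solves divided by $n$.

**Corollary 1.** *For all integers $p\ge1$ and $r\ge0$, the infimum of the cost over online methods of order $p$ at smoothness $r$ is*

$$
\max\{p-r-1,\,0\}.
$$

*It is attained when $r=0$ and $p\ge2$.*

*Proof.* See Appendix A.3. ∎

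In particular, for arbitrary minibatch sequences the exponent $2$ of Song et al. is the best possible with one solve per step.

## 4 Deferred Correction for Neural Networks

The covectors $R_j$ are easy to evaluate for networks. Let $y_i$ be the outputs after the final activation. Put

* $\zeta_i=y_i/\sigma$ for the squared loss with noise variance $\sigma^2$,
* $\zeta_i=2\arcsin\sqrt{y_i}$ for binary cross-entropy,
* $\zeta_i=2\sqrt{y_i}$ for multi-class cross-entropy.

These are the classical variance-stabilizing maps. Let $\mathbb E$ denote the average over inputs.

**Proposition 1.** *In all three cases the Fisher metric is $g=\mathbb E[D\zeta^\top D\zeta]$, and*

$$
\mathcal E(q)=\mathbb E\Big[D\zeta(q)^\top\frac{\mathrm d^2}{\mathrm d\tau^2}\zeta(q)\Big].
$$

*Proof.* See Appendix A.3. ∎

Hence each $R_j$ takes one forward pass and one backward pass in truncated Taylor arithmetic. For least squares, this is the form of the geodesic equation used by Liu and Zhang.

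## 5 Related Work

Second-order geodesic corrections were introduced for least squares by Transtrum, Machta and Sethna (2011) and extended to general probabilistic models by Song et al. (2018). For $r=0$ and $s=1$, Algorithm 1 is the faster correction of Song et al., except that the derivatives of $g$ are evaluated one step earlier. The idea of postponing a correction in order to merge two solves is therefore theirs.

Brooks (2023) derived higher-order corrections along a different curve, on which the residual decays linearly. Gawlik and Leok (2017) approximate the exponential map to high order on particular matrix manifolds. The closest later work is that of Liu and Zhang (2026), who use the recursion (3) for least squares to obtain local error $O(h^{p+1})$ from $p$ solves. They factorize the matrix at every step, which makes the additional solves cheap. In that regime, our method with $s=0$ needs a factorization in only a small fraction of the steps.

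Classical Adams methods (Hairer, Nørsett and Wanner, 1993) follow the continuous natural gradient flow to any order with one solve per step, provided the field is smooth. That flow is also invariant, but in general it differs from the Riemannian Euler iterates by order $h$. Other ways to reduce inversions (Doikov, Chayti and Jaggi, 2023; Draca, Matsubara and Tran, 2026) are analyzed as optimizers rather than as approximations of an invariant trajectory.

Several of our tools come from elsewhere. Predicting the solution of a linear system from earlier time steps is common in computational fluid dynamics (Fischer, 1998; Austin, Chalmers and Warburton, 2020). The residual $\rho$ is a form of error feedback (Seide et al., 2014), and we analyze it through a virtual iterate, as do Stich, Cordonnier and Jaggi (2018).

Our lower bound uses a metric of Heisenberg type, tridiagonal chains in the style of Nesterov (2004), and deferred sampling of a random rotation (Lu, 2021). Its treatment of adaptive queries is related to the block Krylov reduction of Chewi et al. (2023), which Dereziński, Epperly and Meyer (2026) use to bound the number of products needed for one linear system. We know of no earlier lower bound on the number of solves needed for a given order of invariance.

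## 6 Conclusion

We have shown the following.

* For smooth problems, the Riemannian Euler method can be tracked to any order with one gradient per step and, after start-up, only occasional solves of fixed relative accuracy.
* With $r$ derivatives, the optimal cost of order $p$ is $\max\{p-r-1,0\}$ solves per step.
* The error bounds are dimension-free, and they hold for all time under geodesic strong convexity.

These results concern small step sizes and a positive definite metric. The constants grow with $p$ and $N$, and we report no experiments. The lower bound is a worst case over dimensions, for online methods that access the metric through products and solves. We have not determined when the infimum in Corollary 1 is attained for $r\ge1$, or whether seeing future losses lowers it.

## A Proofs

### A.1 Convergence

**Theorem 1.** *Let $r,s\ge0$ and $N\ge r+1$ be integers, and let $p=r+s+1$, $M\ge1$, $T>0$ and $0\le\eta\le2^{-r-1}M^{-2}$. There are $C_*$ and $h_0>0$, depending only on $(r,s,N,M,T)$, such that on every $(p,r,M)$-regular problem with $h\le h_0$, Algorithm 1 is well defined and*

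$$
\|x_k-X_k\|\le C_*h^p\qquad(0\le k\le n).
$$

*Suppose in addition that $b(t,\cdot)=-\mathrm dL_t$, where each $L_t$ is $C^2$ with Riemannian Hessian at least $\mu g$ on $\Omega$, for some $\mu>0$. Then $C_*$ and $h_0$ can be chosen to depend only on $(r,s,N,M,\mu)$.*

In this subsection, $C$ and the constants in $O(\cdot)$ depend only on $(r,s,N,M)$, and $h$ is sufficiently small. Let $\mathcal B_k$ be the ball of radius $1/(2M)$ around $X_k$.

**Lemma 1.** *On $[0,T]\times\mathcal B_k$, the functions $c_1,\dots,c_p$ defined by (3) satisfy (A2) with $C$ in place of $M$, and*

$$
\operatorname{Exp}(x,hf(t,x))=x+\sum_{j=1}^ph^jc_j(t,x)+O(h^{p+1}).\tag{6}
$$

*Proof.* By (A1), $\|g^{-1}\|\le M$. Each $c_j$ is a fixed finite linear combination of compositions of $b$, $g^{-1}$ and the multilinear maps $D^ig$ with $i\le j-1$. The first claim follows from the product rule and $D(g^{-1})=-g^{-1}(Dg)g^{-1}$.

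Let $\gamma$ be the geodesic with $\gamma(0)=x$ and $\dot\gamma(0)=f(t,x)$. Its $g$-speed is constant, so $\|\dot\gamma\|\le M^3$ as long as it lies in $\Omega$. Hence it stays in $\Omega$ on $[0,h]$. Solving $\mathcal E(\gamma)=0$ for $\ddot\gamma$ and differentiating repeatedly gives $\|\gamma^{(p+1)}\|\le C$ on this interval.

Write $\gamma_j=\gamma^{(j)}(0)/j!$. By (1) and (2), the coefficient of $\tau^{j-2}$ in $\mathcal E(\gamma)$ is

$$
j(j-1)\big(g(x)\gamma_j-R_j(x;\gamma_1,\dots,\gamma_{j-1})\big).
$$

It vanishes, so $\gamma_j=c_j$ by induction. Taylor's theorem gives (6). ∎

**Lemma 2.** *Let $r\ge1$ and $0\le k\le n-rN$. For each $j\le p$ there is a polynomial $P_j$ of degree at most $r-1$ such that*

$$
c_j(t_{k+i},X_{k+i})=P_j(ih)+O(h^r)\qquad(0\le i\le rN).
$$

*Proof.* Call a polynomial *bounded* if its coefficients, which may depend on $h$, are $O(1)$. We prove two statements by induction on $\nu=0,\dots,r-1$, for all $0\le i\le rN$.

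* (a) $X_{k+i}=\pi(ih)+O(h^{\nu+1})$ for a bounded $\pi$ of degree at most $\nu$ with $\pi(0)=X_k$.
* (b) $c_j(t_{k+i},X_{k+i})=P_j(ih)+O(h^{\nu+1})$ for bounded $P_j$ of degree at most $\nu$.

For $\nu=0$, (a) follows from (6).

Assume (a) for $\nu$. By Lemma 1, the function $\tau\mapsto c_j(t_k+\tau,\pi(\tau))$ has bounded and Lipschitz derivatives through order $r-1$ on $[0,rNh]$. Let $P_j$ be its Taylor polynomial of degree $\nu$ at $0$. Taylor's theorem and the Lipschitz continuity of $c_j$ in $x$ give (b).

Assume (b) for $\nu$. Summing (6) gives

$$
X_{k+i}=X_k+\sum_{j=1}^ph^{j-1}\cdot h\sum_{l=0}^{i-1}P_j(lh)+O(h^{\nu+2}).
$$

For each integer $\alpha\ge0$, we have $\sum_{l=0}^{i-1}l^\alpha=\sum_{\beta=1}^{\alpha+1}\kappa_{\alpha\beta}\,i^\beta$ with absolute constants $\kappa_{\alpha\beta}$. Therefore

$$
h\sum_{l=0}^{i-1}(lh)^\alpha=\sum_{\beta=1}^{\alpha+1}\kappa_{\alpha\beta}\,h^{\alpha+1-\beta}(ih)^\beta,
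$$

which is a bounded polynomial in $ih$ with no constant term. This proves (a) for $\nu+1$. The lemma is (b) for $\nu=r-1$. ∎

*Proof of Theorem 1.* We show by induction on $k$ that

$$
\|x_i-X_i\|+\|\rho_i\|\le h^{p-1/2}\qquad(0\le i\le k).\tag{7}
$$

This is trivial for $k=0$. Assume it for some $k<n$. Then $x_i\in\mathcal B_i$ for $i\le k$, so steps $0,\dots,k$ are well defined. None of the constants below depends on $k$.

Write $G_i$, $u_{j,i}$, $w_{j,i}$ for the quantities in step $i\le k$, and put

$$
c_{j,i}=c_j(t_i,x_i),\qquad d_{j,i}=u_{j,i}-c_{j,i}.
$$

The map $R_j$ is a sum of bounded multilinear expressions in $u_1,\dots,u_{j-1}$. Hence, whenever $d_{1,i},\dots,d_{j-1,i}$ are $O(1)$,

$$
\|G_i^{-1}w_{j,i}-c_{j,i}\|\le C\max_{1\le l<j}\|d_{l,i}\|,\tag{8}
$$

where an empty maximum is zero.

**Step 1: the coefficients.** We claim that

$$
d_{j,i}=O(h^r)\qquad(1\le j<p,\ i\le k).\tag{9}
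$$

For $j<s$ we have $d_{j,i}=0$. If $s\ge1$, then

$$
d_{s,i}=h^{-s}G_i^{-1}\rho_i,\tag{10}
$$

which is $O(h^{r+1/2})$ by (7).

Now let $s<j<p$, so that $r\ge1$, and assume (9) for the lower levels. By (8),

$$
G_i^{-1}w_{j,i}=c_{j,i}+O(h^r).\tag{11}
$$

This proves (9) for the start-up steps. Let $\Delta$ be the maximum of $\|d_{j,i}\|$ over the nodes $i\le k$ of level $j$.

For $i\ge rN$ we have $\hat u_{j,i}=\sum_{\nu=1}^r\lambda_\nu u_{j,i_\nu}$, where the nodes $i_\nu$ lie in $[i-rN,i-1]$ and the $\lambda_\nu$ are Lagrange weights. Each $|\lambda_\nu|$ is nondecreasing as the evaluation point moves to the right of the last node. At distance $N$ from that node, these absolute values are $\binom r1,\dots,\binom rr$. Thus $\sum_\nu|\lambda_\nu|\le2^r$.

The weights reproduce polynomials of degree at most $r-1$. By Lemma 2, (7) and $p-\frac12\ge r$, it follows that $\sum_\nu\lambda_\nu c_{j,i_\nu}=c_{j,i}+O(h^r)$. Consequently

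$$
\|\hat u_{j,i}-c_{j,i}\|\le2^r\Delta+Ch^r.\tag{12}
$$

At a node $i\ge rN$, the definition of an $\eta$-solve together with (11) and (12) gives

$$
\|d_{j,i}\|\le\eta\,(2^r\Delta+Ch^r)+Ch^r\le\tfrac12\Delta+Ch^r.
$$

The last bound also holds at start-up nodes. Taking the maximum over nodes gives $\Delta=O(h^r)$. Then (12) covers the steps that are not nodes, and (9) is proved.

**Step 2: the residual.** By (4),

$$
\rho_{i+1}=\Big[\rho_i-G_iu_{0,i}+\sum_{j=1}^sh^j(w_{j,i}-G_iu_{j,i})\Big]+\sum_{s<j<p}h^j(w_{j,i}-G_iu_{j,i})+h^pw_{p,i}.
$$

By (8) and (9), the terms after the bracket are $O(h^{s+1+r})=O(h^p)$.

If $s\ge1$, the bracket is zero. If $s=0$, it equals $\rho_i$ unless $N$ divides $i$, in which case its norm is at most $\eta M^2\|\rho_i\|\le\frac12\|\rho_i\|$. Since $\sum_{l\ge0}2^{-\lfloor l/N\rfloor}=2N$, in both cases

$$
\rho_i=O(h^p)\qquad(i\le k+1).\tag{13}
$$

In particular $u_{0,i}=O(h^p)$. Hence $x_{i+1}-x_i=O(h)$ and $x_{i+1}\in\mathcal B_i$ for $i\le k$.

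**Step 3: the virtual iterate.** We first check that

$$
G_i^{-1}\sum_{j=1}^ph^jw_{j,i}=\sum_{j=1}^ph^jc_{j,i}+O(h^{p+1}).\tag{14}
$$

Apply (8) to each term.

* For $j\le\max\{s,1\}$ the error is zero.
* For $j=s+1\ge2$, equations (10) and (13) bound it by $Ch^{s+1}h^{p-s}=Ch^{p+1}$.
* For $j\ge s+2$, equation (9) bounds it by $Ch^{j+r}\le Ch^{p+1}$.

Define $\tilde x_i=x_i+g(x_i)^{-1}\rho_i$ for $i\le k+1$. Multiplying the second equation of (4) by $G_i^{-1}$ gives the identity

$$
\tilde x_{i+1}=\tilde x_i+G_i^{-1}\sum_{j=1}^ph^jw_{j,i}+\big(g(x_{i+1})^{-1}-G_i^{-1}\big)\rho_{i+1}.
$$

The last term is $O(h^{p+1})$ by Step 2. Also $\tilde x_i-x_i=O(h^p)$, so $\tilde x_i\in\mathcal B_i$ for $i\le k$. Using (14) and the Lipschitz continuity of the $c_j$, we obtain

$$
\tilde x_{i+1}=\tilde x_i+\sum_{j=1}^ph^jc_j(t_i,\tilde x_i)+O(h^{p+1}).
$$

Put $e_i=\tilde x_i-X_i$ and $\delta_i=f(t_i,\tilde x_i)-f(t_i,X_i)$. Subtracting (6) at $x=X_i$ yields

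$$
e_{i+1}=e_i+h\delta_i+O\big(h^2\|e_i\|+h^{p+1}\big),\qquad e_0=0.\tag{15}
$$

**Step 4: closing the induction.** By (15), $\|e_{i+1}\|\le(1+Ch)\|e_i\|+Ch^{p+1}$. Hence $\|e_{k+1}\|\le CT\exp(CT)\,h^p$. Together with (13), this gives

$$
\|x_{k+1}-X_{k+1}\|+\|\rho_{k+1}\|\le C_*h^p,\tag{16}
$$

with $C_*$ independent of $k$. For $h\le C_*^{-2}$, this implies (7) for $k+1$. Therefore (16) holds for every $k<n$.

**Step 5: the strongly convex case.** Only Step 4 involved $T$. Since $f=-\operatorname{grad}L_t$, the Lie derivative of $g$ along $f$ is $-2\operatorname{Hess}L_t$. In coordinates, the hypothesis therefore reads

$$
Dg(x)[f](v,v)+2g(x)(D_xf\,v,v)\le-2\mu\,g(x)(v,v).
$$

Write $|v|_i^2=g(X_i)(v,v)$. Apply the inequality with $v=e_i$ at $x=X_i+\theta e_i$, and integrate over $\theta\in[0,1]$. Replacing $g$, $Dg$ and $f$ by their values at $X_i$ costs $O(\|e_i\|^3)$, and the integral of $D_xf\,e_i$ is $\delta_i$. Thus

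$$
Dg(X_i)[f(t_i,X_i)](e_i,e_i)+2g(X_i)(\delta_i,e_i)\le-2\mu|e_i|_i^2+C\|e_i\|^3.
$$

By (6), $g(X_{i+1})=g(X_i)+h\,Dg(X_i)[f(t_i,X_i)]+O(h^2)$. By (7), $\|e_i\|\le Ch^{1/2}$ for $i\le k$. Hence

$$
|e_i+h\delta_i|_{i+1}^2\le(1-2\mu h+Ch^{3/2})\,|e_i|_i^2.
$$

For $h$ small in terms of $\mu$, (15) now gives

$$
|e_{i+1}|_{i+1}\le(1-\mu h/2)\,|e_i|_i+Ch^{p+1}.
$$

So $\|e_{k+1}\|\le Ch^p/\mu$. Then (16) holds with $C_*$ independent of $T$, and the induction closes as before. ∎

### A.2 Lower Bound

**Theorem 2.** *Let $r\ge0$ and $s\ge1$ be integers. There are $M=M(r)$ and $n_0=n_0(s)$ such that the following holds. For every online method, every $n\ge n_0$ and every $\delta>0$, there is a problem with $T=1$ and these two properties.*

1. *It is $(p,r,M)$-regular for every $p$ in the norm of $g(a)$, and its losses $L_t$ are linear.*
2. *With probability at least $1-\delta$, every step $k$ in which the method makes fewer than $s$ solves satisfies*

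$$
\|x_{k+1}-X_{k+1}\|\ge\frac{h^{r+s}}{4\,s!}.
$$

*Proof.* We build a chain of $s$ long blocks of coordinates. A product advances only a few coordinates along the chain, and a solve crosses at most one block. The geodesic reaches the end of the chain at order $h^{r+s}$. Each step uses a fresh copy of the chain, and a random rotation hides all the copies.

**Step 1: the chain.** Let $Q=Q(n)$ and $m=5Q+2$. Define a symmetric $m\times m$ matrix $H$ by

$$
v^\top Hv=v_1^2+m\sum_{i=1}^{m-1}(v_{i+1}-v_i)^2.
$$

It is tridiagonal and positive definite, and it maps the all-ones vector to the first basis vector. Write $\|v\|_H^2=v^\top Hv$. By Cauchy–Schwarz,

$$
|v_1|\le\|v\|_H,\qquad|v_m|\le\sqrt2\,\|v\|_H.\tag{17}
$$

On $\mathbb R^{sm}$, with standard basis $\mathbf e_1,\dots,\mathbf e_{sm}$, put

$$
A_0=\operatorname{diag}(H,\dots,H),\qquad
B_0=\sum_{j=1}^{s-1}\big(\mathbf e_{jm+1}\mathbf e_{jm}^\top-\mathbf e_{jm}\mathbf e_{jm+1}^\top\big),\qquad K_0=A_0^{-1}B_0.
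$$

By (17), $|u^\top B_0v|\le3\|u\|_{A_0}\|v\|_{A_0}$. So $K_0$ has operator norm at most $3$ for $\|\cdot\|_{A_0}$.

The vector $\chi=A_0^{-1}\mathbf e_1$ is the indicator of block $1$, and $\|\chi\|_{A_0}=1$. For $i\le s-1$, the vector $K_0^i\chi$ equals $1$ on block $i+1$ and vanishes on all later blocks. Indeed, suppose $v$ equals $1$ on block $j<s$ and vanishes on later blocks. Then the part of $B_0v$ beyond block $j$ is $\mathbf e_{jm+1}$, which $A_0^{-1}$ maps to the indicator of block $j+1$.

Let $\varphi(\lambda)=\sum_{i\ge0}\lambda^i/(i+1)!$. Bounding the terms with $i\ge s$ by means of (17), we get

$$
\alpha:=\mathbf e_{sm}^\top\,h\varphi(hK_0)\chi\ \ge\ \frac{h^s}{s!}-\sqrt2\sum_{i\ge s}\frac{3^ih^{i+1}}{(i+1)!}\ \ge\ \frac{h^s}{2\,s!}\tag{18}
$$

for $n\ge n_0(s)$.

**Step 2: the problem.** Let $J>n$ be a large integer, and let $\xi_0,\dots,\xi_{J-1}$ be the standard basis of $\mathbb R^J$. For an orthogonal matrix $U$ on $\mathbb R^{sm}\otimes\mathbb R^J$, put

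$$
A=U^\top(A_0\otimes I)U,\quad B=U^\top(B_0\otimes I)U,\quad K=A^{-1}B,\quad\beta_k=U^\top(\mathbf e_1\otimes\xi_k).
$$

Points have the form $x=(x^0,z)$ with $x^0\in\mathbb R$ and $z\in\mathbb R^{sm}\otimes\mathbb R^J$, and $a=0$. Fix a smooth $\psi$ supported in $(-\frac12,\frac12)$ with $\psi(0)=1$. Define

$$
g=\big(\mathrm dx^0+\tfrac12z^\top B\,\mathrm dz\big)^2+\mathrm dz^\top A\,\mathrm dz,\qquad
b(t,x)=\Big(1,\ h^r\sum_{k=0}^{n-1}\psi(t/h-k)\,\beta_k\Big).
$$

Since $b$ does not depend on $x$, it comes from linear losses.

The Euler–Lagrange equations of this metric say that $\kappa=\dot x^0+\frac12z^\top B\dot z$ is constant and that $A\ddot z=\kappa B\dot z$. In particular, geodesics exist for all time. Moreover,

$$
g(x)\dot x=\big(\kappa,\ A\dot z-\tfrac12\kappa Bz\big).\tag{19}
$$

Write $Z_k$ for the $z$-part of $X_k$. By (19), the geodesic of step $k$ has $\kappa=1$ and $\dot z(0)=h^rA^{-1}\beta_k+\frac12KZ_k$. Integrating $\dot z(\tau)=\exp(\tau K)\dot z(0)$ gives

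$$
Z_{k+1}=\tfrac12\big(I+\exp(hK)\big)Z_k+h^{r+1}\varphi(hK)A^{-1}\beta_k.\tag{20}
$$

We now check regularity. The norm is $\|x\|^2=(x^0)^2+\|z\|_A^2$. Since $B$ is antisymmetric, $\exp(\tau K)$ is an isometry of $\|\cdot\|_A$, and so $\varphi(hK)=\int_0^1\exp(\theta hK)\,\mathrm d\theta$ has norm at most $1$. Also $\|A^{-1}\beta_k\|_A=1$. Hence (20) gives $\|Z_k\|_A\le kh\le1$.

Take $\Omega=\{\|z\|_A<2\}$. On $\Omega$, the form $g(x)$ is the pullback of $g(0)$ by the shear $(v^0,v)\mapsto(v^0+\frac12z^\top Bv,\,v)$. This shear and its inverse have norm at most $4$. The metric is a quadratic polynomial in $z$ whose coefficients have absolutely bounded norms. So (A1) holds for all $p$ with an absolute constant. The $i$-th time derivative of the second component of $b$ has norm at most $h^{r-i}\sup|\psi^{(i)}|$, which gives (A2) with a constant depending only on $r$. This proves property 1.

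**Step 3: simulating the method.** Call multiplication by $A$, $B$ or $A^{-1}$ an *elementary operation*. From the formula for $g$, any product can be answered with at most five multiplications by $A$ or $B$. By (19), a solve can be answered with one multiplication by $B$ and one by $A^{-1}$. All gradient queries can be answered if we hand over $\beta_k$ at the start of step $k$. So the method makes at most $5Q$ elementary operations, with one use of $A^{-1}$ per solve.

Let $U$ be Haar distributed and independent of the method's randomness. An elementary operation applies $U$, then one of $A_0\otimes I$, $B_0\otimes I$, $A_0^{-1}\otimes I$, and then $U^\top$. For the analysis, at the end of step $k$ we also apply $U$ to the $z$-part $z_{k+1}$ of the output. Thus $U$ is applied at most $5Q+n$ times.

At any moment, let $V$ be the span of all vectors so far returned by $U$ or passed to $U^\top$. The history of these evaluations determines $U^\top$ on $V$. Conditionally on that history and on the method's randomness, $U$ restricts to a uniformly random isometry from $(U^\top V)^\perp$ onto $V^\perp$. This follows by induction from the invariance of Haar measure, because each new argument is determined by what we condition on.

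Consequently, when $U$ is applied to a vector outside $U^\top V$, the result is a known element of $V$ plus a known multiple of a uniformly random unit vector of $V^\perp$. We may generate that unit vector by projecting a fresh standard Gaussian vector onto $V^\perp$ and normalizing. Sampling $U$ gradually in this way, and completing it at the end, does not change the joint law of $U$ and the run.

We have thus realized the run together with independent standard Gaussian vectors $Y_1,\dots,Y_{5Q+n}$, in such a way that the $i$-th application of $U$ returns a vector in $V+\operatorname{span}(Y_i)$.

**Step 4: progress along the chain.** Regard each $Y_i$ as an $sm\times J$ matrix. Let $W\subset\mathbb R^J$ be the span of all their rows, of which there are $d_W=sm(5Q+n)$. Put

$$
W_k=W+\operatorname{span}(\xi_0,\dots,\xi_{k-1}),\qquad F_\ell=\operatorname{span}(\mathbf e_1,\dots,\mathbf e_{\min\{\ell,sm\}}).
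$$

We claim that throughout step $k$,

$$
V\subset F_\ell\otimes\xi_k+\mathbb R^{sm}\otimes W_k.\tag{21}
$$

Here $\ell$ is a counter that starts at $1$ in each step. It grows by $1$ with each multiplication by $A$ or $B$, and by $m-1$ with each multiplication by $A^{-1}$.

Before step $k$ we have $V\subset\mathbb R^{sm}\otimes W_k$, by (21) for step $k-1$, or trivially if $k=0$. Handing over $\beta_k$ adds $\mathbf e_1\otimes\xi_k$ to $V$, so (21) holds with $\ell=1$. An application of $U$ preserves (21), because $Y_i\in\mathbb R^{sm}\otimes W$. Every operator of the form $E\otimes I$ preserves $\mathbb R^{sm}\otimes W_k$. Finally, the tridiagonal matrices $A_0$ and $B_0$ map $F_\ell$ into $F_{\ell+1}$, and the block diagonal matrix $A_0^{-1}$ maps $F_\ell$ into $F_{\ell+m-1}$. This proves (21).

Suppose step $k$ makes fewer than $s$ solves. At its end,

$$
\ell\le1+5Q+(s-1)(m-1)=s(m-1)<sm.
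$$

Let $\omega_k$ be the orthogonal projection of $\xi_k$ onto $W_k^\perp$, and let $|\omega_k|$ be its Euclidean length. By (21),

$$
\langle\mathbf e_{sm}\otimes\omega_k,\ Uz_{k+1}\rangle=0.
$$

By (20) and induction, $UZ_k\in\mathbb R^{sm}\otimes\operatorname{span}(\xi_0,\dots,\xi_{k-1})$. Applying (20) once more gives

$$
\langle\mathbf e_{sm}\otimes\omega_k,\ UZ_{k+1}\rangle=h^r\alpha\,|\omega_k|^2.
$$

By (17), $|\langle\mathbf e_{sm}\otimes\omega_k,Uv\rangle|\le\sqrt2\,|\omega_k|\,\|v\|_A$ for every $v$. Taking $v=z_{k+1}-Z_{k+1}$ and using (18), we conclude that

$$
\|x_{k+1}-X_{k+1}\|\ge\frac{|\omega_k|\,h^{r+s}}{2\sqrt2\,s!}.\tag{22}
$$

**Step 5: the probability.** The number $1-|\omega_k|^2$ is the squared length of the projection of $\xi_k$ onto $W'$, where $W'$ is the projection of $W$ to $\operatorname{span}(\xi_k,\dots,\xi_{J-1})$. The law of $W'$ is invariant under rotations of this $(J-k)$-dimensional space, and $\dim W'\le d_W$. Hence

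$$
\mathbb E\big[1-|\omega_k|^2\big]\le\frac{d_W}{J-n}.
$$

Choose $J\ge n+2nd_W/\delta$. By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $|\omega_k|^2\ge\frac12$ for all $k<n$. On this event, (22) gives the bound in property 2.

This probability is over $U$ and the method's randomness. By averaging, some fixed $U$ achieves it over the method's randomness alone. ∎

The metric in this proof is a Fisher metric. By Nash's embedding theorem it is the pullback of a Euclidean metric under a smooth embedding $\iota$, and so it is the Fisher metric of the Gaussian family $\mathcal N(\iota(x),I)$.

### A.3 Remaining Statements

*Proof of Corollary 1.* Put $r'=\min\{r,p-1\}$ and $s=p-r'-1=\max\{p-r-1,0\}$. A $(p,r,M)$-regular problem is also $(p,r',M)$-regular. Algorithm 1 with parameters $r'$, $s$, $N$ and $\eta=0$ is an online method, and it has order $p$ by Theorem 1. By (5), its cost is at most $s+(r'+1)/N$, which tends to $s$ as $N\to\infty$. If $r=0$ and $p\ge2$, its cost is exactly $s$.

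For the converse, we may assume $s=p-r-1\ge1$. A method of cost less than $s$ makes fewer than $sn$ solves in every run once $n$ is large. Some step then makes fewer than $s$ solves. By Theorem 2 with $\delta=1/4$, for every large $n$ there is a $(p,r,M(r))$-regular problem on which its error is at least $h^{p-1}/(4\,s!)$ with probability at least $3/4$. So the method does not have order $p$. ∎

*Proof of Proposition 1.* The Fisher metrics of the three output distributions are

$$
\sum_i\frac{\mathrm dy_i^2}{\sigma^2},\qquad\sum_i\frac{\mathrm dy_i^2}{y_i(1-y_i)},\qquad\sum_i\frac{\mathrm dy_i^2}{y_i}.
$$

Each equals $\sum_i\mathrm d\zeta_i^2$, which gives the formula for $g$.

Write $\dot\zeta$ and $\ddot\zeta$ for the derivatives of $\zeta(q(\tau))$. The first two terms of (1) add up to

$$
\frac{\mathrm d}{\mathrm d\tau}\mathbb E\big[D\zeta^\top\dot\zeta\big]=\mathbb E\big[D\zeta^\top\ddot\zeta+(D^2\zeta[\dot q])^\top\dot\zeta\big].
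$$

By the symmetry of $D^2\zeta$, the third term of (1) is $-\mathbb E[(D^2\zeta[\dot q])^\top\dot\zeta]$. Adding the two expressions gives the result. ∎
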